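# Sharp Thresholds for Protecting Ingroup Splits from Outgroups in Phylogeny

Claude

*Autonomous unpublished manuscript*

## Abstract

An outgroup can change the tree that a phylogenetic algorithm builds for the ingroup, even when the ingroup distances fit a tree exactly. This is known for neighbour joining and for balanced minimum evolution. We ask how much of this damage is unavoidable for every algorithm.

For additive ingroups, the answer is given by the golden ratio $\varphi$. We give a polynomial-time algorithm that, after any $k$ taxa are added at arbitrary distances, retains every ingroup split with more than $\varphi k$ taxa on each side. The algorithm is told neither which taxa were added nor how many. No algorithm achieves a smaller constant. If $k$ is known, the exact threshold is $\lfloor 3k/2\rfloor$.

Tolerating noise within the ingroup raises the threshold. For known $k$, it is exactly $2k$ at edge radius $1/4$, the radius of neighbour joining. At the optimal edge radius $1/2$, it is exactly $\max\{2k,\lfloor (k+1)^2/4\rfloor+1\}$.

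## 1 Introduction

We study which parts of a phylogeny can be made safe from the addition of an outgroup. Ackerman, Brown and Loker [2] showed that UPGMA keeps the topology of an ingroup once the outgroup is far enough away, while neighbour joining (NJ) can be disrupted by one outlier at any distance. However, UPGMA can return the wrong tree on additive data, where NJ is always correct. This leaves open how much protection is available to an algorithm that is correct on additive data.

As in [2], the algorithm receives a single distance matrix in which the outgroup is not marked. The same model covers rogue taxa of which the user is unaware.

One might try to identify the added taxa and set them aside, but they cannot always be identified. If one entry of an additive matrix is altered, for example, then either of the two taxa involved could be the outlier. In general, a matrix has many plausible ingroups, and one output tree has to be right for all of them. With two added taxa, their trees can already be irreconcilable.

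We show that such conflicts always involve a split with a small side, and we determine exactly how small. For an additive ingroup and $k$ added taxa, all splits with more than $\varphi k$ taxa on each side can be retained, where $\varphi=(1+\sqrt5)/2$. This constant is optimal. In particular, the entire ingroup topology can be protected from a single outlier. No assumption is made about edge lengths or about distances to the added taxa.

We then allow noise within the ingroup. Here we find a trade-off: the threshold is linear in $k$ at every fixed edge radius below the optimal value $1/2$, and quadratic at $1/2$. Finally, we show that for a class of algorithms that includes NJ, moving the outgroup away cannot improve any of these thresholds.

## 2 Previous work

Our question arises from the notions of outgroup independence and outgroup volatility in [2]. Cueto and Matsen [10] showed that, under balanced minimum evolution, one added taxon can remove every nontrivial split of the original tree. The negative results in these two papers concern particular algorithms, whereas ours concern all algorithms. Impossibility theorems on adding taxa are also known for methods whose inputs are trees ([11, 15]).

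The closest positive results come from robust clustering. Suppose that, after $k$ points are removed, every point is closer to the members of its own cluster than to all other points. Balcan, Blum and Vempala [5] construct a hierarchy that contains the clustering up to $k$ errors, provided that all clusters have at least $5k$ points. Balcan, Liang and Gupta [6] give a faster and more general algorithm, which here needs more than $6k$ points per cluster and takes $k$ as a parameter. The separation hypothesis holds for clades under a molecular clock, but can fail for additive data. We borrow from [6] the idea of comparing neighbourhoods. The effect of a few added points on clustering is also studied in [1].

Sidiropoulos and Wang [14] approximate the number of points that must be deleted to leave a tree metric. Their greedy procedure, which may delete ingroup taxa, is the first step of our algorithm.

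The edge radius is due to Atteson [4]. It is $1/4$ for NJ [12], and the best possible value, $1/2$, is attained by the tree of Buneman [9]. Our Theorem 3 extends Buneman's compatibility theorem to splits of different subsets of the taxa. See [8] for other recent work on such partial splits.

## 3 Preliminaries

A *data set* $(Y,d)$ is a finite set of taxa with a symmetric, nonnegative distance function that vanishes on the diagonal. We write $N=|Y|$. A *dendrogram* of $Y$ is a rooted binary tree with leaf set $Y$. Its *clusters* are the sets of leaves below its nodes. A *hierarchical algorithm* $\mathcal A$ is a function that maps each data set to a dendrogram.

A *split* $A|B$ of $X\subseteq Y$ is a partition of $X$ into two nonempty sides. Its *size* is $\min\{|A|,|B|\}$.

**Definition 1** (Display). *A dendrogram of $Y$ displays $A|B$ if one of its clusters contains one side and is disjoint from the other.*

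Equivalently, $A|B$ is a split of the unrooted tree obtained by restricting the dendrogram to $A\cup B$. Splits of size 1 are always displayed.

A family of sets is *laminar* if any two members are nested or disjoint. The members of a laminar family of nonempty subsets of $Y$ are all clusters of some dendrogram. Conversely, re-rooting a dendrogram at a taxon gives the following.

**Observation 1.** *Suppose that a dendrogram displays splits $K_i|B_i$, and some taxon lies in every $B_i$. Then there is a laminar family of sets $\bar K_i$ with $K_i\subseteq\bar K_i$ and $\bar K_i\cap B_i=\emptyset$.*

A set $X\subseteq Y$ is *additive* if its taxa can be mapped to the nodes of a tree with positive edge lengths so that $d$ equals path length on $X$. We treat such trees as metric spaces, including the interior points of edges. We use the following standard facts [13, Chapter 7]. A set is additive if and only if all its subsets of at most four taxa are. The subtree spanned by an additive set $X$ is unique up to an isometry fixing the taxa, and can be computed in time $O(|X|^4)$. We denote it by $T_X$. Each of its edges induces a split of $X$.

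**Definition 2** (Supported split). *Let $0<\alpha\le 1/2$. A split of $X$ is $\alpha$-supported if there is an additive distance function $\delta$ on $X$, whose tree induces the split by an edge of length $\lambda$, such that $|d(x,y)-\delta(x,y)|<\alpha\lambda$ for all $x,y\in X$. A split of $X$ is $0$-supported if $X$ is additive and the split is induced by $T_X$.*

An algorithm has *edge radius* at least $\alpha$ if $\mathcal A(X,d)$ always displays all $\alpha$-supported splits of $X$. It is *consistent* if this holds for $\alpha=0$.

## 4 Outgroup resistance and protection thresholds

We now give our two main definitions. Throughout, $Y$ is the disjoint union of an ingroup $X$ and an outgroup $O$, and distances involving $O$ are arbitrary. In the first definition, the algorithm knows nothing about $O$.

**Definition 3** (Outgroup resistance). *An algorithm $\mathcal A$ is $\gamma$-resistant if, whenever $X$ is additive, $\mathcal A(X\cup O,d)$ displays every split of $T_X$ of size greater than $\gamma|O|$.*

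Taking $O=\emptyset$ shows that such an algorithm is consistent. In the second definition, the algorithm may depend on a bound for $|O|$, and the ingroup may be noisy.

**Definition 4** (Protection threshold). *For $k\ge1$ and $0\le\alpha\le1/2$, let $g_\alpha(k)$ be the least positive integer $g$ for which some algorithm $\mathcal A$ has the following property: whenever $|O|\le k$, $\mathcal A(X\cup O,d)$ displays every $\alpha$-supported split of $X$ of size greater than $g$.*

Our upper bounds hold for all distance functions. All of our lower bounds use distances that satisfy the triangle inequality.

## 5 Additive ingroups have a golden threshold

Our algorithm first computes distances to a root. It then forms clusters by repeatedly pruning a graph on the taxa.

### 5.1 A root for every ingroup

An arbitrary taxon cannot serve as the root, since it may belong to the outgroup. We construct an artificial root that is valid for all plausible ingroups at once.

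**Lemma 1.** *In time $O(N^4)$ one can compute $f:Y\to\mathbb R$ with the following property. For every additive $X\subseteq Y$ with $|X|>3N/4$, there is a point $\rho$ of $T_X$ such that $f(x)$ is the distance from $\rho$ to $x$ for all $x\in X$.*

*Proof.* Scan the subsets of at most four taxa, and delete each one that is not additive and is disjoint from those already deleted. Suppose that $j$ subsets are deleted. The remaining set $Z$ is additive, and has $n\ge N-4j$ taxa.

Let $X$ be as in the statement, and $O=Y\setminus X$. Each deleted subset meets $O$, so

$$|Z\setminus X|\le |O|-j<N/4-j\le n/4. \tag{1}$$

In particular, if $Z$ is empty then no such $X$ exists, and any $f$ will do. Otherwise, let $\rho$ be a centroid of $T_Z$, that is, a point such that each component of $T_Z\setminus\{\rho\}$ contains at most $n/2$ taxa. Define $f(y)$ to be the $\lceil n/4\rceil$-th largest of the $n$ values

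$$d(y,z)-\operatorname{dist}(\rho,z),\qquad z\in Z.$$

This definition does not depend on $X$.

By (1), $Z\cap X$ has more than $n/2$ taxa, so the subtree that it spans contains $\rho$. By uniqueness, this subtree is also a subtree of $T_X$. We may therefore regard $\rho$ as a point of $T_X$. Two taxa of $Z\cap X$ lie in the same component of $T_X\setminus\{\rho\}$ exactly when they lie in the same component of $T_Z\setminus\{\rho\}$.

Fix $x\in X$. For $z\in Z\cap X$ we have $d(x,z)-\operatorname{dist}(\rho,z)\le\operatorname{dist}(\rho,x)$. Equality holds unless $z$ and $x$ lie in the same component of $T_X\setminus\{\rho\}$, which excludes at most $n/2$ choices of $z$. By (1), fewer than $n/4$ of the values exceed $\operatorname{dist}(\rho,x)$, and more than $n/4$ equal it. Hence $f(x)=\operatorname{dist}(\rho,x)$. □

Next we apply the Farris transform (see [13]). Set $s(x,x)=\infty$, and

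$$s(x,y)=\tfrac12\big(f(x)+f(y)-d(x,y)\big)\quad\text{for }x\ne y.$$

Let $h_1<h_2<\cdots$ be the finite values of $s$, and let $\Gamma_i(x)=\{y\in Y: s(x,y)\ge h_i\}$.

Suppose that $X$ is as in Lemma 1. For distinct $x,y\in X$, $s(x,y)$ is the length shared by the paths from $\rho$ to $x$ and to $y$. So $s(x,y)\ge h_i$ is an equivalence relation on $X$. We call its classes the *level-$i$ classes* of $X$.

Every split of $T_X$ of size at least 2 has a side that is such a class. Indeed, cut its edge at an interior point other than $\rho$, and let $K$ be the side away from $\rho$. Then $K$ is a class at the level given by the least value of $s$ on $K\times K$.

### 5.2 The pruning algorithm

The algorithm uses a nondecreasing function $b$, where $b(p)$ is the number of outliers that a cluster of $p$ taxa should withstand. We consider two choices:

$$b_\varphi(p)=\lfloor p/\varphi\rfloor,\qquad\qquad b_k(p)=\begin{cases}k&\text{if }p>3k/2,\\-1&\text{otherwise.}\end{cases}$$

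We maintain an undirected graph $E$ on $Y$, with loops allowed. Let $E(x)$ denote the set of neighbours of $x$.

1. Compute $f$ and $s$. Let $E$ contain all edges and all loops.
2. For each level $i=1,2,\ldots$ in turn:
   - Delete all edges $xy$ with $s(x,y)<h_i$.
   - Say that an edge or loop $xy$ *fails* if $|\Gamma_i(x)\cup\Gamma_i(y)|>p+b(p)$, where $p=|E(x)\cap E(y)|$. Delete failing edges and loops one at a time until none remain. Call the resulting graph $E_i$.
3. Output a dendrogram whose clusters include the connected components of every $E_i$.

The components form a laminar family, since edges are only deleted. There are $O(N^2)$ levels and $O(N^2)$ deletions, and a search for a failing edge takes time $O(N^3)$. So the total time is $O(N^5)$.

In the next two lemmas, $b$ is $b_\varphi$ or $b_k$, the set $X$ is as in Lemma 1, and $K$ is a level-$i$ class of $X$ with $|O|\le b(|K|)$. Note that $K\subseteq\Gamma_i(x)\subseteq K\cup O$ for all $x\in K$.

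**Lemma 2.** *All edges and loops on $K$ belong to $E_i$.*

*Proof.* If $i>1$, then $K$ is contained in a level-$(i-1)$ class $K'$, and $b(|K'|)\ge|O|$. By induction, all edges and loops on $K$ are therefore present when level $i$ begins. Each of them satisfies $s(x,y)\ge h_i$.

As long as all of them are present, any $x,y\in K$ have $p\ge|K|$ common neighbours. Then $|\Gamma_i(x)\cup\Gamma_i(y)|\le|K|+|O|\le p+b(p)$. So none of them can be the first to fail. □

The next lemma shows that no chain of outliers connects $K$ to the rest of the ingroup.

**Lemma 3.** *The component of $E_i$ that contains $K$ contains no other taxon of $X$.*

*Proof.* Let $C$ be the set of taxa with an $E_i$-neighbour in $K$. Then $K\subseteq C\subseteq K\cup O$, so it suffices to show that no edge leaves $C$.

Suppose that $xy$ and $yz$ are in $E_i$, with $x\in K$ and $z\notin C$. Put

$$P=E_i(x)\cap E_i(y),\qquad Q=E_i(y)\cap E_i(z).$$

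Since $z\notin C$, the set $Q$ is disjoint from $K$. Thus $P\cap K$ and $Q$ are disjoint subsets of $\Gamma_i(y)$. As $yz$ does not fail, $|P\cap K|\le b(|Q|)$. Also, $P\setminus K\subseteq O$. Therefore

$$|P|\le b(|K|)+b(|Q|). \tag{2}$$

On the other hand, $K$ and $Q$ are disjoint subsets of $\Gamma_i(x)\cup\Gamma_i(y)$. As $xy$ does not fail,

$$|K|+|Q|\le|P|+b(|P|). \tag{3}$$

For $b=b_\varphi$, inequality (2) gives $|P|<(|K|+|Q|)/\varphi$, strictly because $\varphi$ is irrational. Inequality (3) gives $|K|+|Q|\le(1+1/\varphi)|P|=\varphi|P|$. This is a contradiction.

For $b=b_k$, both $b(|K|)$ and $b(|Q|)$ are nonnegative, so $|K|+|Q|>3k$. But (2) and (3) give $|K|+|Q|\le3k$, again a contradiction. □

**Theorem 1.** *The pruning algorithm with $b_\varphi$ is $\varphi$-resistant. With $b_k$, it displays every split of $T_X$ of size greater than $3k/2$, whenever $X$ is additive and $|O|\le k$.*

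*Proof.* Consider a split of $T_X$ of the required size, which we may assume is at least 2. In both cases its existence implies $|X|>3|O|$, so Lemma 1 applies. One side $K$ of the split is a level-$i$ class for some $i$, and $|O|\le b(|K|)$. By Lemmas 2 and 3, some cluster of the output meets $X$ exactly in $K$. □

Since $\varphi<2$, we obtain the following.

**Corollary 1.** *The pruning algorithm with $b_\varphi$ retains every split of an additive ingroup when any single outlier is added.*

### 5.3 Both thresholds are optimal

We construct one data set with three plausible ingroups. The obstruction is of the kind used by Aho et al. [3] for rooted triples.

**Theorem 2.** *A $\gamma$-resistant algorithm exists if and only if $\gamma\ge\varphi$. Moreover, $g_0(k)=\lfloor3k/2\rfloor$ for all $k\ge1$. Both lower bounds hold even for ultrametric ingroups with binary trees.*

*Proof.* The upper bounds follow from Theorem 1.

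For the lower bounds, let $Y$ consist of disjoint nonempty blocks $A,B,C,D,R$ and one further taxon $w$. Let $R$ be larger than the rest of $Y$. Within each block, use an ultrametric with a binary tree and values below 1. Between blocks, use the following distances.

| | $B$ | $C$ | $D$ | $w$ | $R$ |
|---|---|---|---|---|---|
| $A$ | 3 | 4 | 4 | 3 | 5 |
| $B$ | | 1 | 4 | 2 | 5 |
| $C$ | | | 3 | 2 | 5 |
| $D$ | | | | 4 | 5 |
| $w$ | | | | | 5 |

Then add 5 to all distances between distinct taxa, which makes $d$ a metric. Each of the following outgroups leaves an ultrametric ingroup with a binary tree.

| $i$ | Outgroup | Ingroup tree | $K_i$ | $B_i$ |
|---|---|---|---|---|
| 1 | $C$ | $((((B,w),A),D),R)$ | $A\cup B\cup\{w\}$ | $D\cup R$ |
| 2 | $A\cup D$ | $(((B,C),w),R)$ | $B\cup C$ | $\{w\}\cup R$ |
| 3 | $B\cup\{w\}$ | $(((C,D),A),R)$ | $C\cup D$ | $A\cup R$ |

Suppose that a dendrogram displays all three splits $K_i|B_i$, and apply Observation 1. Since $\bar K_2$ meets both $\bar K_1$ and $\bar K_3$, one of these three sets contains the other two. That set contains $A$, $D$ and $w$. But $\bar K_1$ avoids $D$, $\bar K_2$ avoids $w$, and $\bar K_3$ avoids $A$. So every algorithm loses one of the three splits.

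Now take $|A|=|D|=p$ and $|C|=|B|+1=q$. The ratios of split size to outgroup size are

$$\frac{p+q}{q},\qquad\frac{2q-1}{2p},\qquad\frac{p+q}{q}.$$

All three tend to $\varphi$ as $p\to\infty$ with $q/p\to\varphi$. So no algorithm is $\gamma$-resistant for $\gamma<\varphi$.

For $k\ge2$, take $|A|=\lceil k/2\rceil$, $|D|=\lfloor k/2\rfloor$ and $|C|=|B|+1=k$. Each outgroup has $k$ taxa, and each split has size at least $\lfloor3k/2\rfloor$. For $k=1$, the bound $g_0(1)\ge1$ holds by definition. □

## 6 Large splits of noisy ingroups can be protected

We now drop the assumption that the ingroup is additive.

**Definition 5** (Buneman split). *A split $A|B$ is a Buneman split if*

$$d(a,a')+d(b,b')<d(a,b)+d(a',b')$$

*for all distinct $a,a'\in A$ and all distinct $b,b'\in B$.*

Every $\alpha$-supported split is a Buneman split. Under $\delta$, the right side exceeds the left by at least $2\lambda$, and the four errors total less than $2\lambda$.

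In this section, $\Sigma$ is a nonempty family of Buneman splits, each of size greater than $2k$. Each $\sigma\in\Sigma$ is a split of its own set $Y\setminus O_\sigma$, where $|O_\sigma|\le k$.

For any two of these splits, $A|B$ and $A'|B'$,

$$\text{one of }A\cap A',\ A\cap B',\ B\cap A',\ B\cap B'\text{ is empty.}\tag{4}$$

Otherwise, choosing one taxon from each intersection gives two opposite inequalities in Definition 5. For splits of a single set, (4) already yields a tree [9]. For splits of different sets it does not, and we need to identify the remaining obstruction.

### 6.1 Cycles are the only obstruction

**Lemma 4.** *The sides of each $\sigma\in\Sigma$ can be named $K_\sigma$ and $B_\sigma$ so that $B_\sigma\cap B_\tau\ne\emptyset$ for all $\sigma,\tau\in\Sigma$.*

*Proof.* Let $S$ be a smallest side among all splits in $\Sigma$, belonging to a split $\sigma_0=S|S'$. We claim that each $\tau\in\Sigma$ has a side containing at least $|S|-k$ taxa of $S$.

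If one side of $\tau$ misses $S$, then the other contains $S\setminus O_\tau$. If both sides meet $S$, then by (4) one of them misses $S'$. That side lies in $S\cup O_{\sigma_0}$ and has at least $|S|$ taxa, which proves the claim.

Name such a side $B_\tau$. Any two of these sides meet, because $|S|>2k$. □

Fix this naming. Write $\sigma\sqsubseteq\tau$ if $K_\sigma\cap B_\tau=\emptyset$, or equivalently $K_\sigma\subseteq K_\tau\cup O_\tau$. Write $\sigma\prec\tau$ if $K_\tau$ meets both $K_\sigma$ and $B_\sigma$. We use three facts.

- **(a)** If $\sigma\prec\tau$, then $\sigma\sqsubseteq\tau$. This follows from (4) and Lemma 4.
- **(b)** If $K_\sigma$ meets $K_\tau$, then $\sigma\sqsubseteq\tau$ or $\tau\prec\sigma$. This is immediate from the definitions.
- **(c)** If $\tau\sqsubseteq\sigma$ and $K_\pi$ meets $K_\tau$, then $K_\pi$ meets $K_\sigma$.

To prove (c), note that $\pi\sqsubseteq\tau$ or $\tau\sqsubseteq\pi$, by (a) and (b). In the first case, $K_\pi\cap K_\sigma$ contains $K_\pi\setminus(O_\tau\cup O_\sigma)$. In the second, it contains $K_\tau\setminus(O_\pi\cup O_\sigma)$. Both sets are nonempty, since every side has more than $2k$ taxa.

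**Lemma 5.** *If $\prec$ has no directed cycle, then some dendrogram displays every split in $\Sigma$.*

*Proof.* Order $\Sigma$ linearly so that $\sigma$ comes before $\tau$ whenever $\sigma\prec\tau$. For each $\sigma$, form a graph on $\sigma$ and the splits before it, joining $\tau$ and $\pi$ if $K_\tau$ meets $K_\pi$. Let $C_\sigma$ be the union of the sets $K_\tau$ over the component of $\sigma$. These graphs grow along the order, so the sets $C_\sigma$ form a laminar family.

We show that $\tau\sqsubseteq\sigma$ throughout the component of $\sigma$. This holds for $\tau=\sigma$. Suppose that it holds for $\tau$, and let $\pi$ be adjacent to $\tau$. By (c), $K_\pi$ meets $K_\sigma$. The order rules out $\sigma\prec\pi$, so $\pi\sqsubseteq\sigma$ by (b).

Hence $C_\sigma$ contains $K_\sigma$ and avoids $B_\sigma$. □

Now suppose that $\prec$ has a cycle, and let $\sigma_1\prec\cdots\prec\sigma_t\prec\sigma_1$ be a shortest one. By (a), $t\ge3$. Write $K_i,B_i,O_i$ for the sets belonging to $\sigma_i$, with indices modulo $t$.

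**Lemma 6.** *$K_i$ meets $B_j$ if and only if $j=i-1$.*

*Proof.* By symmetry, take $i=1$. The set $K_1$ meets $B_t$ because $\sigma_t\prec\sigma_1$. We show by induction that $\sigma_1\sqsubseteq\sigma_j$ for $1\le j\le t-1$. The case $j=1$ is trivial.

Suppose that $\sigma_1\sqsubseteq\sigma_j$ and $j+1<t$. Since $|K_1|>k$, the set $K_1$ meets $K_j$. By (a) and (c), it also meets $K_{j+1}$. The relation $\sigma_{j+1}\prec\sigma_1$ would give a shorter cycle, so $\sigma_1\sqsubseteq\sigma_{j+1}$ by (b). □

Put $W_i=K_i\cap B_{i-1}$. By Lemma 6, these sets are nonempty and pairwise disjoint, and

$$W_i\subseteq O_j\quad\text{for }j\notin\{i-1,i\}.\tag{5}$$

Furthermore, a taxon of $K_i\setminus W_i$ lies in no $B_j$, and a taxon of $B_i\setminus W_{i+1}$ lies in no $K_j$.

### 6.2 Cycles contain small splits

**Lemma 7.** *Some split in the cycle has size at most $\lfloor(k+1)^2/4\rfloor+1$.*

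*Proof.* Choose $a_i\in W_i$ for each $i$. Suppose that some taxon $x$ lies in every $K_i$ and some taxon $y$ lies in every $B_i$. Then $x,a_i,a_{i+1},y$ are distinct, and Definition 5 for $\sigma_i$ gives

$$d(x,a_i)-d(y,a_i)<d(x,a_{i+1})-d(y,a_{i+1}).$$

This cannot hold around a cycle. So $\bigcap_iK_i$ or $\bigcap_iB_i$ is empty.

Suppose that $\bigcap_iK_i=\emptyset$. Let $W=\bigcup_iW_i$ and $w=|W|\ge t$. Every taxon of $K_i\setminus W_i$ then lies in $O_j\setminus W$ for some $j\ne i$. By (5), $\sum_j|O_j\setminus W|\le tk-(t-2)w$. Hence

$$\sum_i|K_i|\le w+(t-1)\big(tk-(t-2)w\big)\le t\big((t-1)(k-t+2)+1\big).$$

The last step uses $w\ge t$ and the fact that the coefficient of $w$ is negative for $t\ge3$. The integers $t-1$ and $k-t+2$ sum to $k+1$, so their product is at most $\lfloor(k+1)^2/4\rfloor$.

If $\bigcap_iB_i=\emptyset$, the same count applies to the sets $B_i\setminus W_{i+1}$. □

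**Theorem 3.** *For every data set $(Y,d)$ and every $k\ge1$, there is one dendrogram that displays, for all $X\subseteq Y$ with $|Y\setminus X|\le k$, every Buneman split of $X$ of size greater than*

$$\max\{2k,\ \lfloor(k+1)^2/4\rfloor+1\}.$$

*For fixed $k$, it can be found in polynomial time.*

*Proof.* Let $\Sigma$ consist of all these splits. By Lemma 7, $\prec$ has no cycle, so Lemma 5 applies. There are $O(N^k)$ sets $X$. Each has $O(N)$ Buneman splits, which can be listed in polynomial time [7]. The constructions in Lemmas 4 and 5 take time polynomial in $N$ and $|\Sigma|$. □

### 6.3 Smaller radii give linear bounds

When $\alpha<1/2$, each step around the cycle gains a definite margin. We show that the margin outweighs the effect of exchanging a few taxa.

**Lemma 8.** *Suppose that all splits in the cycle are $\alpha$-supported, where $0<\alpha<1/2$. Then $\alpha>1/4$, and some split in the cycle has size less than $2k/(1-2\alpha)$.*

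*Proof.* Let $\delta_i$ and $\lambda_i$ witness that $\sigma_i$ is $\alpha$-supported, and let $\varepsilon_i<\alpha\lambda_i$ be the maximum of $|d-\delta_i|$ on $Y\setminus O_i$. Rotate the indices so that $\varepsilon_1$ is smallest. Let $f_i(x)$ be the distance, in the tree of $\delta_i$, from $x$ to the midpoint of the edge inducing $\sigma_i$. Then

$$\begin{aligned}|f_i(x)+f_i(y)-d(x,y)|&\le\varepsilon_i&&\text{for }x,y\text{ on opposite sides of }\sigma_i,\\ f_i(x)+f_i(y)-d(x,y)&\ge\lambda_i-\varepsilon_i&&\text{for }x,y\text{ on the same side of }\sigma_i.\end{aligned}\tag{6}$$

Take $x\in K_i\cap K_{i+1}$, $y\in B_i\cap B_{i+1}$ and $a\in W_{i+1}$. Applying (6) to the pairs $(x,a)$ and $(y,a)$ gives

$$\begin{aligned}f_i(x)-f_i(y)&\le d(x,a)-d(y,a)-(\lambda_i-2\varepsilon_i),\\ f_{i+1}(x)-f_{i+1}(y)&\ge d(x,a)-d(y,a)+(\lambda_{i+1}-2\varepsilon_{i+1}).\end{aligned}\tag{7}$$

Let $M>2k$ be the size of $\sigma_1$. Fix $K^*\subseteq K_1$ and $B^*\subseteq B_1$ with $M$ taxa each. A *panel for $i$* is a pair of sets $L\subseteq K^*\cap K_i$ and $R\subseteq B^*\cap B_i$, each with $M-2k$ taxa. Its *$i$-value* is the mean of $e_i=f_i-f_1$ over $L$ minus the mean of $e_i$ over $R$.

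First, we show that consecutive indices have a common panel. By Lemma 6, $K_1\setminus K_j\subseteq O_j$ for $j\ne t$, and $K_1\setminus K_t\subseteq O_t\cup W_1$. By (5), $W_1\subseteq O_2\cap O_{t-1}$. So $K_1\setminus(K_i\cap K_{i+1})$ lies in $O_i\cup O_{i+1}$ for $i<t$, and in $O_t\cup O_2$ for $i=t$. It therefore has at most $2k$ taxa. The same argument applies to $B_1$, using $B_1\setminus B_2\subseteq O_2\cup W_2$ and $W_2\subseteq O_3$.

Next, we compare two panels for the same index $i$. For $x\in K^*\cap K_i$ and $y\in B^*\cap B_i$, (6) gives

$$|e_i(x)+e_i(y)|\le\varepsilon_i+\varepsilon_1\le2\varepsilon_i.$$

So the ranges of $e_i$ on these two sets have widths that sum to at most $4\varepsilon_i$. Passing from one panel to another replaces at most a fraction

$$\theta=\min\{1,\ 2k/(M-2k)\}$$

of the taxa on each side. Thus any two $i$-values differ by at most $4\theta\varepsilon_i$, and all of them lie within $2\theta\varepsilon_i$ of some number $c_i$.

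Averaging (7) over a common panel for $i$ and $i+1$ now gives

$$c_{i+1}-c_i\ge\sum_{j\in\{i,i+1\}}\big(\lambda_j-(2+2\theta)\varepsilon_j\big).$$

If $\alpha\le1/4$, or if $M\ge2k/(1-2\alpha)$, then $2+2\theta\le1/\alpha$. The right side is then positive for every $i$, which is impossible around a cycle. □

## 7 Tolerating noise raises the threshold

We now give two constructions, one for each term in the bound of Theorem 3.

**Lemma 9.** *For every $\alpha\in(0,1/2]$, we have $g_\alpha(k)\ge2k$.*

*Proof.* Let $Y$ consist of disjoint blocks $L,U,\{z\},V,R$, with $|U|=|V|=k$ and $|L|,|R|\ge2k$. Give their taxa the positions $p=-2,-1,0,1,2$, respectively. Fix $\Lambda>1/\alpha$. For $x\ne y$, set

$$d(x,y)=\begin{cases}2+|p(x)-p(y)|&\text{if neither is in }U\cup V,\\2+\Lambda+|p(x)-p(y)|&\text{if exactly one is in }U\cup V,\\2&\text{if both are in }U\cup V.\end{cases}$$

The set $Y\setminus V$ is additive. Its tree consists of the segment $[-2,2]$, a stem of length $\Lambda$ at $-1$ that carries $U$, and a unit pendant edge for each taxon. This tree has the split

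$$K_1|B_1=(L\cup U)\,|\,(\{z\}\cup R).$$

Likewise, $Y\setminus U$ is additive and has the split

$$K_2|B_2=(L\cup\{z\})\,|\,(V\cup R).$$

Moving $U$ and $V$ to position 0 makes all of $Y$ additive, and changes each distance by at most $1<\alpha\Lambda$. So

$$K_3|B_3=(U\cup V)\,|\,(L\cup\{z\}\cup R)$$

is an $\alpha$-supported split of $Y$. All three splits have size at least $2k$.

Suppose that one dendrogram displays them, and apply Observation 1. The set $\bar K_3$ meets $\bar K_1$ and avoids $L$, so $\bar K_3\subseteq\bar K_1$. The set $\bar K_1$ meets $\bar K_2$ and avoids $z$, so $\bar K_1\subseteq\bar K_2$. Hence $V\subseteq\bar K_2$, a contradiction. □

The third split in this proof has no outgroup, so every algorithm of edge radius at least $\alpha$ displays it. Taking $k=1$ and $L,R$ large gives the following contrast with Corollary 1.

**Corollary 2.** *For every algorithm with positive edge radius, there are additive ingroups in which a single outlier destroys a split of arbitrarily large size.*

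The second construction is modelled on a Condorcet cycle. Groups of taxa rank the taxa $a_1,\ldots,a_t$ in different cyclic shifts of one order. Each comparison of consecutive $a_i$ has one dissenting group, and we place that group in the outgroup.

**Lemma 10.** *If $2\le m\le k$ and $\alpha>(m-1)/(2m-1)$, then $g_\alpha(k)\ge m(k-m+1)+1$.*

*Proof.* Put $t=m+1$ and $\eta=1/(m-1)$, and take indices modulo $t$. Let $Y$ consist of taxa $a_1,\ldots,a_t$, groups $G_1,\ldots,G_t$ of $k-m+1$ taxa each, and a set $R$ larger than the rest of $Y$. Define

$$K_i=\{a_i\}\cup\bigcup_{j\ne i}G_j,\qquad B_i=\{a_{i+1}\}\cup R.$$

The split $K_i|B_i$ has size $m(k-m+1)+1$, and omits exactly $(k-m+1)+(t-2)=k$ taxa.

For $x\in G_j$, let $u_i(x)=2\eta\cdot((i-j-1)\bmod t)$. If $j\ne i$, then

$$0\le u_i(x)\le2\qquad\text{and}\qquad u_{i+1}(x)=u_i(x)+2\eta.$$

Below, $x,x'$ denote distinct taxa in the groups, and $r,r'$ denote distinct taxa of $R$. On distinct taxa, define $d=10+d_0$, where

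$$\begin{gathered}d_0(x,x')=1,\qquad d_0(x,a_i)=u_i(x),\qquad d_0(x,r)=3,\\ d_0(a_i,r)=0,\qquad d_0(a_i,a_j)=2\eta,\qquad d_0(r,r')=-2\eta.\end{gathered}$$

These values of $d$ lie in $[8,14]$, so $d$ is a metric.

Define an additive distance $\delta_i$ on $K_i\cup B_i$ by attaching pendant edges to the real line:

- each $x$ at $-u_i(x)$, with length $5$;
- $a_i$ at $0$, with length $4$;
- $a_{i+1}$ at $2+\eta$, with length $4+\eta$;
- each $r$ at $2+\eta$, with length $5-\eta$.

Writing $u=u_i(x)$ and $u'=u_i(x')$, we compare the two distance functions.

| Pair | $\delta_i-10$ | $d-10$ |
|---|---|---|
| $x,x'$ | $\lvert u-u'\rvert$ | $1$ |
| $x,a_i$ | $u-1$ | $u$ |
| $x,a_{i+1}$ | $u+2\eta+1$ | $u+2\eta$ |
| $x,r$ | $u+2$ | $3$ |
| $a_i,r$ | $1$ | $0$ |
| $a_{i+1},r$ | $-1$ | $0$ |
| $a_i,a_{i+1}$ | $2\eta$ | $2\eta$ |
| $r,r'$ | $-2\eta$ | $-2\eta$ |

Every error is at most 1. The edge $[0,2+\eta]$ induces $K_i|B_i$, and the hypothesis on $\alpha$ says that $\alpha(2+\eta)>1$. So all $t$ splits are $\alpha$-supported.

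Suppose that one dendrogram displays them, and apply Observation 1. Since $t\ge3$, the sets $\bar K_i$ and $\bar K_{i+1}$ share a group. As $a_{i+1}$ belongs only to the second, $\bar K_i\subsetneq\bar K_{i+1}$. This cannot hold for every $i$. □

**Theorem 4.** *Let $k\ge1$.*

1. *If $0<\alpha\le1/4$, then $g_\alpha(k)=2k$.*
2. *$g_{1/2}(k)=\max\{2k,\ \lfloor(k+1)^2/4\rfloor+1\}$.*
3. *If $0<\alpha<1/2$ and $\mu=\min\{k,\ 1/(1-2\alpha)\}$, then $k\mu/6\le g_\alpha(k)\le2k\mu$.*

*Proof.* For the upper bounds, let $\Sigma$ be the family of all $\alpha$-supported splits that omit at most $k$ taxa and whose size exceeds the bound in question. It suffices to output a dendrogram that displays $\Sigma$.

Part 1 follows from Lemmas 5, 8 and 9.

The upper bound in part 2 is Theorem 3. The lower bound follows from Lemma 9 and, for $k\ge3$, from Lemma 10 with $m=\lceil k/2\rceil$. For $k\le2$, the maximum equals $2k$.

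For part 3, Lemmas 5 and 8 give $g_\alpha(k)\le2k/(1-2\alpha)$, and part 2 gives $g_\alpha(k)\le g_{1/2}(k)\le2k^2$. If $\mu<4$, the lower bound follows from Lemma 9. Otherwise, take $m=\lfloor\mu/2\rfloor\ge2$. Then $m(1-2\alpha)\le1/2<1-\alpha$, which gives $\alpha>(m-1)/(2m-1)$. Since $m\ge\mu/3$ and $k-m+1\ge k/2$, Lemma 10 completes the proof. □

## 8 Distance does not help rate-invariant algorithms

Finally, we return to distant outgroups. An algorithm is *outgroup independent* [2] if, for any fixed distances within $X$ and within $O$, adding $O$ leaves the topology on $X$ unchanged once all distances between $X$ and $O$ are large enough.

**Definition 6** (Rate invariance). *An algorithm is rate invariant if its unrooted output is unchanged when a constant $c\ge0$ is added to the distances from one taxon to all others.*

This operation lengthens one pendant edge, as happens when one lineage evolves faster. NJ, with ties broken by labels, is rate invariant, because at each iteration the operation shifts all entries of its selection matrix equally.

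Applying the operation to each taxon of $O$ moves the outgroup arbitrarily far away. It leaves the ingroup distances unchanged and preserves the triangle inequality. So for rate-invariant algorithms, the lower bounds in Theorems 2 and 4, and Corollary 2, hold with arbitrarily distant outgroups. We also obtain the following.

**Theorem 5.** *No algorithm is consistent, rate invariant and outgroup independent.*

*Proof.* Suppose that $\mathcal A$ has all three properties. Take any data set $(Y,d)$ and any $y\in Y$. Moving $y$ away does not change the unrooted output. Outgroup independence, with outgroup $\{y\}$, then shows that $\mathcal A(Y\setminus\{y\},d)$ is the restriction of $\mathcal A(Y,d)$ as an unrooted tree.

By induction, the same holds for every subset of $Y$. By consistency, $\mathcal A(Y,d)$ displays every split of $T_X$ for every additive $X\subseteq Y$. So $\mathcal A$ is $0$-resistant, contrary to Theorem 2. □

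## 9 Conclusions

We asked how much of an ingroup's topology any algorithm can protect from $k$ added taxa. For additive ingroups, the threshold on split size is $\varphi k$ when $k$ is unknown and $\lfloor3k/2\rfloor$ when it is known. Both are attained in polynomial time. With noise, the threshold is $2k$ for edge radii up to $1/4$, and about $k^2/4$ at edge radius $1/2$.

These results also place the behaviour of neighbour joining in context. Every consistent, rate-invariant algorithm fails outgroup independence, and every algorithm with positive edge radius can lose a large split to one outlier.

Two questions remain open. For $1/4<\alpha<1/2$, we have determined $g_\alpha(k)$ only within a factor of 12. Also, the construction in Theorem 3 is polynomial only for fixed $k$, and we have given no running-time bound for the smaller positive radii. We do not know whether the thresholds of Theorem 4 can be attained in time polynomial in both $N$ and $k$.
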